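# Operator-norm inference on the two-sample covariance difference of large-scale functional data

Claude

*Autonomous unpublished manuscript*

**Abstract:** Xue, Xue and Zhang showed that a multiplier bootstrap gives a valid confidence region for the leading basis coefficients of the covariance difference between two samples of $p_n$ curves. Their theorem requires $\log^9(np_ns_n)=o(n)$, where $s_n$ is the truncation level. We extend it from single coefficients to whole operators. For fully observed curves with sub-Gaussian norms and nondegenerate products, we construct simultaneous operator-norm confidence balls for all $p_n^2$ covariance differences when $\log^3(mp_n)\log^7m=o(m)$, where $m$ is the smaller sample size. The construction needs no basis, truncation, eigenvalue decay rate, correlation condition or balance between the samples. Coverage is asymptotically exact after a vanishing random perturbation of the statistic, and at least nominal if the radius is instead enlarged by a vanishing amount. Neither adjustment is needed for the original entrywise statistic, or when the Gaussian width of the problem grows fast enough. The exponent 3 cannot be lowered.

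*Key words and phrases:* Confidence region; Covariance operator; Functional data; Multiplier bootstrap; Operator norm.

## 1. Introduction

The second-order behavior of a random curve is described by its covariance function, and two populations of curves can differ in this respect while sharing a mean. When each subject contributes one curve, tests for such differences are well developed (Panaretos et al., 2010; Fremdt et al., 2013). In electroencephalography and similar applications, each subject contributes $p_n$ curves, and $p_n$ may exceed the number of subjects. There are then $p_n^2$ covariance and cross-covariance operators to compare.

For vectors, entrywise maximum statistics were studied by Cai et al. (2013) and Chang et al. (2017). Xue, Xue and Zhang (to appear), abbreviated XXZ, treat curves by keeping $s_n$ coefficients of each in a fixed basis and applying the multiplier bootstrap of Chernozhukov et al. (2013). Their Theorem 1 gives asymptotically exact coverage for sub-Gaussian scores with nondegenerate products, comparable sample sizes and $\log^9(np_ns_n)=o(n)$. The region depends on the basis and places no constraint on coefficients beyond $s_n$.

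Gaussian approximation over rectangles has recently been settled for arbitrary covariance. Lopes and Masini (2026) obtained nearly root-$n$ rates. Chernozhukov et al. (2026) and He and Cheng (2026) obtained the optimal rate, which permits $\log^3d=o(n)$ for $d$ bounded coordinates. These results make the exponent 3 the benchmark for the entrywise statistic, but they do not remove the truncation. A net for the operator norm of an $s_n\times s_n$ matrix has exponentially many points in $s_n$, and no finite net exists when $s_n=\infty$.

Other work treats norms directly. Maxima of many $L^2$ norms are studied by Decker et al. (2025) and Bücher and Decker (2026). The bootstrap for a single operator norm is studied by Han et al. (2018) and Lopes et al. (2023). The spectral universality theorem of Brailovskaya and van Handel (2024) covers block-diagonal matrices, but its error contains a term that is as large as the maximum itself in the present problem. We are not aware of an earlier distributional approximation for the maximum of exponentially many infinite-dimensional operator norms with the optimal exponent.

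Our main result provides one, for studentized statistics with estimated means. It contains Theorem 1 of XXZ as the case of $1\times1$ blocks and improves on it in three ways. First, a block can be an entire operator. The region then constrains the whole covariance difference, and $s_n$ disappears from the conditions. Second, the exponent 9 becomes 3, which is optimal, so that whole operators cost no more than single entries up to powers of $\log m$. Third, the sample sizes need not be comparable. For general blocks, exact coverage requires either a vanishing perturbation of the statistic or a lower bound on a Gaussian width. An example shows that some such requirement is unavoidable.

The new step in the proof is a reduction of dimension. The part of a random operator outside a corner of side about $\log p_n$ need not be small, but its Gram matrices are nearly deterministic. On the scale of the *squared* norm, this part can therefore be replaced by fixed matrices.

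Section 2 gives the procedure and Theorems 1–3, which concern coverage, optimality of the exponent and power. Section 3 discusses limitations. The Supplementary Material, included below, contains the auxiliary lemmas and all proofs.

## 2. Inference on the covariance difference

We observe two independent samples $\{X_i:i\le n_1\}$ and $\{Y_i:i\le n_2\}$, each consisting of i.i.d. vectors of $p_n$ curves on a compact interval $\mathcal T$. Put $n=n_1+n_2$ and $m=\min(n_1,n_2)$. Limits are taken as $m\to\infty$, and the distributions may change with the sample sizes. The covariance functions of the two populations are $K^X_{j_1j_2}$ and $K^Y_{j_1j_2}$. We seek a confidence region for $K^X-K^Y$ and a test of $H_0:K^X=K^Y$.

Fix an orthonormal basis of $L^2(\mathcal T)$. Let $\theta_{g,ijk}$ be the $k$th coefficient of curve $j$ of subject $i$ in sample $g\in\{1,2\}$, and let $\eta_{g,jk}$ be its mean. We write $\|\cdot\|$ for the operator norm, and $|\cdot|$ for both the $\ell^2$ norm and the Hilbert–Schmidt norm.

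A *block* $a=(j_1,j_2,\omega,\omega')$ consists of two curve indices and two deterministic weight sequences. It defines the vectors
$$x^a_{gi}=\big(\omega_k(\theta_{g,ij_1k}-\eta_{g,j_1k})\big)_{k\ge1},\qquad y^a_{gi}=\big(\omega'_k(\theta_{g,ij_2k}-\eta_{g,j_2k})\big)_{k\ge1}.$$
We require $v_{ga}=E|x^a_{g1}|^2\,E|y^a_{g1}|^2\in(0,\infty)$. Let $\Sigma_g^a=E\,x^a_{g1}y^{a\top}_{g1}$ and $\Delta^a=\Sigma_1^a-\Sigma_2^a$. Take any deterministic family of $N$ blocks, which may overlap, and put
$$L=\log(mN).$$
Two families are of particular interest.

* *Entries.* Each weight sequence is the indicator of a single index at most $s_n$. Then $N=p_n^2s_n^2$, and the $\Delta^a$ are the parameters of XXZ.
* *Whole operators.* All weights equal one and $N=p_n^2$. Then $\Delta^a$ represents the integral operator with kernel $K^X_{j_1j_2}-K^Y_{j_1j_2}$. This choice requires $E\int_{\mathcal T}X_{ij}^2<\infty$ and $E\int_{\mathcal T}Y_{ij}^2<\infty$. Decaying weights can be used otherwise.

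With bars denoting within-sample averages, define
$$\hat\Sigma^a_g=\frac1{n_g}\sum_i(x^a_{gi}-\bar x^a_g)(y^a_{gi}-\bar y^a_g)^\top,\qquad \hat\Delta^a=\hat\Sigma^a_1-\hat\Sigma^a_2,$$
$$D^a_{gi}=x^a_{gi}y^{a\top}_{gi}-\Sigma^a_g,\qquad \hat D^a_{gi}=(x^a_{gi}-\bar x^a_g)(y^a_{gi}-\bar y^a_g)^\top-\hat\Sigma^a_g,$$
$$\tau_a^2=\sum_g\frac{E|D^a_{g1}|^2}{n_g},\qquad \hat\tau_a^2=\sum_g\frac1{n_g^2}\sum_i|\hat D^a_{gi}|^2 .$$
The quantities with hats do not involve the unknown means. For standard normal multipliers $e_{gi}$, independent of each other and of the data, set
$$\hat G(\Delta)=\max_a\frac{\|\hat\Delta^a-\Delta^a\|}{\hat\tau_a},\qquad 
\hat G_e=\max_a\frac1{\hat\tau_a}\Big\|\frac1{n_1}\sum_ie_{1i}\hat D^a_{1i}-\frac1{n_2}\sum_ie_{2i}\hat D^a_{2i}\Big\|.$$
A block with $\hat\tau_a=0$ contributes zero. For entries, these are the two statistics of XXZ. For whole operators, they do not depend on the basis.

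Finally, choose a deterministic $\varrho_n\in[0,1]$. Let $U$ and $U^*$ be uniform on $(0,1)$ and independent of each other and of everything else. Define
$$T(\Delta)=\hat G(\Delta)^2+\varrho_nU,\qquad T_e=\hat G_e^2+\varrho_nU^*,\qquad c_B(\alpha)=\inf\{t:P_e(T_e\le t)\ge1-\alpha\},$$
where $P_e$ denotes probability given the data.

Let $(Z_a)$ be a centered Gaussian family with the same joint covariance as $S_a=(\bar D_1^a-\bar D_2^a)/\tau_a$. Put $M=\max_a\|Z_a\|$, and call $w_n=EM$ the Gaussian width. Since $E|Z_a|^2=1$, Gaussian concentration gives $w_n\le1+\sqrt{2\log N}$.

**Theorem 1.** *Suppose that conditions (B1)–(B3) hold.*

*(B1).* $\delta_n:=(m^{-1}L^3\log^7m)^{1/6}\to0$.

*(B2). There are constants $K_1,K_2>0$ such that $E\exp(K_1|z|^2/E|z|^2)\le K_2$ for $z=x^a_{g1}$ and $z=y^a_{g1}$, for all $a$ and $g$.*

*(B3). There is a constant $c>0$ such that $\tau_a^2\ge c(v_{1a}/n_1+v_{2a}/n_2)$ for all $a$.*

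*Suppose also that one of the following holds:*

*(a) $\varrho_n/\delta_n\to\infty$;*

*(b) every block is a single entry;*

*(c) $w_n\to\infty$ and $m^{-1}w_n^{-10}L^8\log^7m\to0$.*

*In cases (b) and (c), $\varrho_n=0$ is allowed. Then, at the true $\Delta$,*
$$\sup_t\big|P\{T(\Delta)\le t\}-P_e(T_e\le t)\big|\to0\quad\text{in probability},\tag{2.1}$$
*and*
$$\sup_{\alpha\in(0,1)}\big|P\{T(\Delta)\le c_B(\alpha)\}-(1-\alpha)\big|\to0.\tag{2.2}$$

The confidence region is $CR_{1-\alpha}=\{\Delta:T(\Delta)\le c_B(\alpha)\}$, and the associated test rejects $H_0$ when $T(0)>c_B(\alpha)$. For whole operators, the region bounds
$$\iint f(s)\,\{K^X_{j_1j_2}-K^Y_{j_1j_2}\}(s,t)\,h(t)\,ds\,dt$$
simultaneously over all $j_1,j_2$ and all unit vectors $f,h\in L^2(\mathcal T)$. These bounds remain valid when $f$ and $h$ are chosen from the data, for example as estimated eigenfunctions.

Randomization can be avoided under (B1)–(B3) alone. Let $c_0(\alpha)$ be the conditional $(1-\alpha)$-quantile of $\hat G_e^2$, and take $\varrho_n\to0$ as in (a), for instance $\varrho_n=\delta_n^{1/2}$. Since $c_0\le c_B\le c_0+\varrho_n$, (2.2) implies
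$$\limsup P\{\hat G(\Delta)^2\le c_0(\alpha)-\varrho_n\}\le1-\alpha\le\liminf P\{\hat G(\Delta)^2\le c_0(\alpha)+\varrho_n\}.$$

We next compare the conditions with (A1)–(A4) of XXZ. For entries, their (A1) and (A2) imply (B1), their (A3) is (B2), and their (A4) implies (B3). Thus case (b) with $\varrho_n=0$ recovers their Theorem 1.

If their (A3) and (A4) hold for all coefficients in a general block, they again imply (B2) and (B3), by Jensen's inequality and by summation, respectively. For whole operators, (B2) concerns only the $L^2$ norm of each centered curve. It imposes no relative moment bound on individual scores or their linear combinations.

Case (c) follows from (B1) whenever $N\to\infty$ and $w_n^2\gtrsim\log N$. By Sudakov's inequality, this lower bound holds if, for some fixed $c'>0$, there are $N^{c'}$ variables $\langle u,Z_av\rangle$, with $|u|=|v|=1$, at mutual $L^2$ distance at least $c'$. Under the stronger growth condition $L^9=o(m)$, case (c) asks only that $w_n\to\infty$.

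One cannot take $\varrho_n=0$ under (B1)–(B3) alone. Let $N=1$ and $n_1=n_2=m$. Let $x_{gi}$ be a random sign times a fixed unit vector. Independently, let $y_{gi}$ be a random sign times one of the first $m^3$ coordinate vectors, chosen uniformly. Conditions (B1)–(B3) hold, and with probability tending to one the $y_{gi}$ are orthonormal. On that event,
$$|\hat\Sigma_g|^2=\frac{1-|\bar x_g|^2}{m},\qquad \frac1m\sum_i|\hat D_{gi}|^2=(1-|\bar x_g|^2)\Big(1-\frac2m\Big).$$
Hence $\hat G(\Delta)^2=m/(m-2)$ exactly. The conditional law of $\hat G_e^2$ is continuous, so (2.1) fails with $\varrho_n=0$.

The next theorem shows that the power of $L$ in (B1) is optimal. The obstruction is skewness, as in the example of Koike (2021) for sample means.

**Theorem 2.** *Let $n_1=n_2=m$ run through multiples of 4. Suppose that $\log p_n=o(m)$ and $\log^3p_n/(m\log^2m)\to\infty$. There are distributions satisfying (B2) and (B3), with one nonzero score per curve, such that*
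$$P\{T(\Delta)\le c_B(\alpha)\}\to0$$
*for every fixed $\alpha\in(0,1)$ and every choice of $\varrho_n\in[0,1]$. Here the blocks are whole operators or, equivalently, entries with $s_n=1$.*

The last theorem bounds the radius of the region and gives consistency of the test.

**Theorem 3.** *One always has $c_B(\alpha)\le\{1+\sqrt{2\log(N/\alpha)}\}^2+1$. Under (B1)–(B3), there is a constant $K_3$, depending only on $K_1,K_2,c$, with the following property. If $\max_a\|\Delta^a\|/\tau_a\ge K_3\sqrt L$, then $P\{T(0)>c_B(\alpha)\}\to1$ for every fixed $\alpha\in(0,1)$.*

With whole operators, the test therefore detects large enough differences in any direction, including directions orthogonal to the first $s_n$ basis functions. Entrywise studentization can be more sensitive to coefficients of small variance. Taking both families of blocks together gives consistency against both kinds of alternatives.

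## 3. Discussion

The factor $\log^7m$ in (B1) has not been optimized, and we do not know the sharp form of condition (c) when $w_n^2$ is much smaller than $L$. The perturbation in case (a) is measured against the total variance of a block. It can be chosen negligible relative to $w_n^2$ when $w_n$ is bounded away from zero. If all spectra become very flat, however, $w_n$ can tend to zero and the perturbation may dominate.

As in the theory of XXZ, the curves are assumed to be fully observed. Discretely observed curves and finite-sample performance are not examined here.

## Supplementary Material

### S1. Auxiliary lemmas

Constants $C$ depend only on the constants in the stated assumptions. Matrices are Hilbert–Schmidt operators on $\ell^2$. We use $\|\cdot\|_{\psi_1}$ and $\|\cdot\|_{\psi_2}$ for the usual Orlicz norms, and assume $m\ge8$. We repeatedly use the bound $n_g^{-1/2}\log^rn_g\le C_rm^{-1/2}\log^rm$.

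Besides Gaussian concentration and Prékopa's theorem, we need four facts.

**(F1)** (Talagrand's inequality; Giné et al., 2000, Proposition 3.1.) Let $W$ be a sum of independent centered elements of a separable Banach space $B$, each of norm at most $b$. Let $\sigma^2=\sup E f(W)^2$, the supremum being over a norming set of linear functionals of norm at most one. For $q\ge2$,
$$(E\|W\|_B^q)^{1/q}\le C(E\|W\|_B+\sigma\sqrt q+bq).$$

**(F2)** For independent centered Hilbert-valued $W_i$, Pinelis and Sakhanenko (1986) prove $E\cosh(t|\sum W_i|)\le\prod E(e^{t|W_i|}-t|W_i|)$ for $t>0$. Consequently, if $\|\,|W_i|\,\|_{\psi_1}\le A_i$, then
$$P\Big\{\Big|\sum W_i\Big|>C\Big(z\sum A_i^2\Big)^{1/2}+Cz\max A_i\Big\}\le2e^{-z}.$$
If the $A_i$ bound the $\psi_2$ norms, the term $Cz\max A_i$ can be omitted.

**(F3)** Let $W_1,\dots,W_n\ge0$ be independent with $\|W_i\|_{\psi_1}\le A$, and put $W_i^>=W_i1\{W_i>8A\log n\}$. Then $E\exp\{W_i^>/(2A)\}\le1+2n^{-4}$. It follows that
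$$EW_i^>\le4An^{-4},\qquad E(W_i^>)^2\le16A^2n^{-4},\qquad P\Big(\sum W_i^>>2Az\Big)\le e^{2-z}.$$

**(F4)** (He and Cheng, 2026, Lemma 3.1; see also Chernozhukov et al., 2015.) If $(\zeta_l)$ is a finite centered Gaussian family with variances at least $\sigma^2$, and $I$ is an interval of length $h$, then
$$P(\max_l\zeta_l\in I)\le4h\sigma^{-2}E\max_l|\zeta_l|.$$
This extends to countable families by monotone approximation.

Lemma 1 uses the log-concavity and Fisher information argument that underlies Lopes and Masini (2026) and He and Cheng (2026); see also Chernozhukov et al. (2026). We include a proof because we need a version with no lower bound on the variances.

**Lemma 1.** *Let $V_1,\dots,V_n$ be i.i.d. centered vectors in $\mathbb R^d$ with $\|V_i\|_\infty\le b$. Let $S=\sum V_i$, and let $Z$ be centered Gaussian with the covariance of $S$. For all $x\in\mathbb R^d$,*
$$\big|E\max_l(x_l+S_l)-E\max_l(x_l+Z_l)\big|\le Cb\log(2d)\log(2n).$$

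*Proof.* Put $\beta=1/(4b)$ and $\Phi(x)=\beta^{-1}\log\sum_le^{\beta x_l}$. Since $0\le\Phi(x)-\max_lx_l\le4b\log d$, it suffices to compare expectations of $\Phi$. Let $AA^\top=\operatorname{cov}(V_1)$, and let $\Gamma$ be a standard Gaussian vector. For $k\ge1$ define
$$u(x)=E\Phi(x+\sqrt kA\Gamma),\qquad \gamma_l(x)=\partial_lu(x)=E\pi_l(x+\sqrt kA\Gamma),$$
where $\pi_l(x)=e^{\beta x_l-\beta\Phi(x)}$. The $\gamma_l$ sum to one and are log-concave by Prékopa's theorem.

Fix $x$ and write $s_l=\nabla\log\gamma_l(x)$. If $\|v\|_\infty\le2b$, then $|\langle s_l,v\rangle|\le2\beta\|v\|_\infty\le1$. Log-concavity gives $\gamma_l(x+v)\le\gamma_l(x)e^{\langle s_l,v\rangle}$, so
$$r_l(v):=\gamma_l(x+v)-\gamma_l(x)-\langle\nabla\gamma_l(x),v\rangle\le\gamma_l(x)\langle s_l,v\rangle^2.$$
Because $\sum_lr_l(v)=0$, we obtain $\sum_l|r_l(v)|\le2\sum_l\gamma_l(x)\langle s_l,v\rangle^2$. The remainder in the second-order Taylor expansion of $u(x+v)$ is $\int_0^1\sum_lv_lr_l(tv)\,dt$. Its absolute value is therefore at most
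$$\|v\|_\infty\sum_l\gamma_l(x)\langle s_l,v\rangle^2.\tag{S.1}$$

Gaussian integration by parts gives $\mu_l:=\sqrt kA^\top s_l=E(\Gamma\pi_l)/\gamma_l$. By Jensen's inequality and $\pi_l\le1$,
$$e^{|\mu_l|^2}\le E(e^{\langle\mu_l,\Gamma\rangle}\pi_l)/\gamma_l\le e^{|\mu_l|^2/2}/\gamma_l.$$
Hence
$$\sum_l\gamma_lE\langle s_l,V_1\rangle^2=\frac1k\sum_l\gamma_l|\mu_l|^2\le\frac2k\sum_l\gamma_l\log\frac1{\gamma_l}\le\frac{2\log d}k.\tag{S.2}$$

Let $V,V'$ be independent copies of $V_1$, and let $0<t\le1$. The vectors $tV$ and $t(V+V')/\sqrt2$ have the same first two moments. By (S.1) and (S.2), replacing one by the other changes $Eu(x+\cdot)$ by at most $Ct^3bk^{-1}\log d$, uniformly in $x$.

Repeat this splitting. At stage $j$ there are $2^j$ summands with $t=2^{-j/2}$, so the errors are summable. The central limit theorem and the Lipschitz property of $u$ give
$$\sup_x|Eu(x+V_1)-Eu(x+A\Gamma)|\le Cbk^{-1}\log d.$$

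Now replace the $V_i$ by Gaussian vectors one at a time. The first replacement costs at most $b+b\sqrt{2\log(2d)}$. A replacement made when $k\ge1$ other summands are already Gaussian costs at most $Cbk^{-1}\log d$. Summing over $k$ completes the proof. ∎

In Lemmas 2 and 3, $S=\sum_iV_i$ is a sum of independent centered matrices with $|V_i|\le b$ and $E|S|^2\le1$. The matrix $Z$ is centered Gaussian with the covariance of $S$.

**Lemma 2.** *Suppose $\|ES^\top S\|\le\lambda$. If $q\ge2$ and $\kappa:=\sqrt{\lambda q}+bq\le1$, then for $W=S$ and for $W=Z$,*
$$\big(E\|WW^\top-EWW^\top\|^q\big)^{1/q}\le C\kappa.$$

*Proof.* For unit vectors $u,v$, we have $E\langle u,Sv\rangle^2\le E|Sv|^2\le\lambda$. Applying (F1) in the two norms gives
$$(E\|S\|^q)^{1/q}\le C,\qquad (E|S|^q)^{1/q}\le C\sqrt q.\tag{S.3}$$
Since $\sum_iE|V_i|^4\le b^2$, (F1) in the Hilbert–Schmidt norm bounds the $L^q$ norm of the diagonal part $\sum_i(V_iV_i^\top-EV_iV_i^\top)$ by $C(b\sqrt q+b^2q)\le C\kappa$.

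For the off-diagonal part, we use decoupling (de la Peña and Giné, 1999). The sum $\sum_{i\ne l}V_iV_l^\top$ is four times the average of $(\sum_{i\in I}V_i)(\sum_{l\notin I}V_l)^\top$ over all subsets $I$. By Jensen's inequality, its $L^q$ norm is at most $4(E\|S\tilde S^\top\|^q)^{1/q}$, where $\tilde S=\sum\tilde V_i$ is an independent copy of $S$.

Condition on $S$, and write $\tilde E$ for the remaining expectation. For unit vectors $u,v$,
$$\tilde E|S\tilde S^\top|^2\le\lambda|S|^2,\qquad 
\tilde E\langle u,S\tilde S^\top v\rangle^2\le\tilde E|\tilde SS^\top u|^2\le\lambda\|S\|^2,\qquad 
\|S\tilde V_i^\top\|\le b\|S\|.$$
Thus (F1) gives $(\tilde E\|S\tilde S^\top\|^q)^{1/q}\le C(\sqrt\lambda\,|S|+\kappa\|S\|)$. Together with (S.3), this proves the claim for $S$.

For $Z$, apply the bound to $k^{-1/2}$ times a sum of $k$ independent copies of $S$. Let $k\to\infty$, and use the Hilbert space central limit theorem and Fatou's lemma. ∎

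**Lemma 3.** *Let $K\ge1$ be an integer and $q\ge2$, with $\kappa:=\sqrt{q/K}+bq\le1$. There is a deterministic function $\Psi\ge0$ on matrices with the following properties.*

*(i) For $W=S$ and $W=Z$, $\big(E\big|\|W\|^2-\Psi(W)^2\big|^q\big)^{1/q}\le C\kappa$.*

*(ii) For each $\rho\in(0,1]$, there is a family of at most $(3/\rho)^{2K}$ affine functions $x\mapsto\langle u,xv\rangle+c(u,v)$, with $|u|,|v|\le1$, whose maximum is within $2\rho\|x\|$ of $\Psi(x)$ for all $x$.*

*Proof.* Let $P$ and $Q$ be the orthogonal projections onto $K$ leading eigenvectors of $ES^\top S$ and $ESS^\top$, respectively. Both operators have trace at most one, so
$$\|P^\perp(ES^\top S)P^\perp\|\le1/K,\qquad\|Q^\perp(ESS^\top)Q^\perp\|\le1/K.\tag{S.4}$$
Put $A_0=E\,SP^\perp S^\top$ and $A_1=E\,PS^\top Q^\perp SP$. These operators are unchanged if $S$ is replaced by $Z$. Define
$$\Psi(x)=\|\mathcal M(x)\|,\qquad \mathcal M(x)=\begin{pmatrix}QxP&QA_0^{1/2}\\A_1^{1/2}&0\end{pmatrix}.$$
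By (S.4), Lemma 2 applies with $\lambda=1/K$ to $WP^\perp$ and to $(Q^\perp WP)^\top$. Hence
$$r_0=\|WP^\perp W^\top-A_0\|\quad\text{and}\quad r_1=\|PW^\top Q^\perp WP-A_1\|$$
have $L^q$ norms at most $C\kappa$.

Let $B=[\,WP,\ A_0^{1/2}\,]$. Since $BB^\top=WPW^\top+A_0$, we have $\big|\|W\|^2-\|B\|^2\big|\le r_0$.

Next write $Q^\perp B=[B_1,B_2]$, where $B_1=Q^\perp WP$ and $B_2=Q^\perp A_0^{1/2}$. Then $\|B_1\|^2\le1+r_1$. Also $\|B_2\|^2\le1/K$, by (S.4) and $A_0\preceq ESS^\top$. Moreover,
$$B^\top B-\mathcal M(W)^\top\mathcal M(W)=\begin{pmatrix}B_1^\top B_1-A_1&B_1^\top B_2\\B_2^\top B_1&B_2^\top B_2\end{pmatrix}.$$
The norm of this operator is at most $r_1+\sqrt{(1+r_1)/K}+1/K$. Therefore
$$\big|\|W\|^2-\Psi(W)^2\big|\le r_0+2r_1+2K^{-1/2},$$
which proves (i).

For (ii), let $\bar u=(u_1,u_2)$ and $\bar v=(v_1,v_2)$ range over the unit ball of $\ell^2\oplus\ell^2$. Then
$$\Psi(x)=\sup_{\bar u,\bar v}\{\langle Qu_1,xPv_1\rangle+\langle\bar u,\mathcal M(0)\bar v\rangle\}.$$
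Take $\rho$-nets of the unit balls in the ranges of $Q$ and $P$, each with at most $(3/\rho)^K$ points. For net points $u,v$, let $c(u,v)$ be the supremum of $\langle\bar u,\mathcal M(0)\bar v\rangle$ subject to $|Qu_1-u|\le\rho$ and $|Pv_1-v|\le\rho$. Under these constraints, $|\langle Qu_1,xPv_1\rangle-\langle u,xv\rangle|\le2\rho\|x\|$. This proves (ii). ∎

The next lemma is the Gaussian approximation for many operator norms.

**Lemma 4.** *Let $V_{gi}=(V^a_{gi})_{a\le N}$, for $g=1,2$ and $i\le n_g$, be independent centered families of matrices, identically distributed within each $g$. Put $S_a=\sum_{g,i}V^a_{gi}$, and let $(Z_a)$ be centered Gaussian with the same joint covariance. Suppose that*
$$E|S_a|^2\le1,\qquad \|\,|V^a_{gi}|\,\|_{\psi_1}\le A_g:=C_0(n_g^{-1}\log n_g)^{1/2}.$$
*Then, for $0<\epsilon\le1\le R$ and all thresholds $t_a\le R^2$,*
$$P(\|S_a\|^2\le t_a\ \forall a)\le P(\|Z_a\|^2\le t_a+\epsilon\ \forall a)+C\chi,\qquad \chi=\frac{RL\log^{7/2}m}{\epsilon^3\sqrt m}.$$
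*The same inequality holds with $S$ and $Z$ interchanged.*

*Proof.* We may assume that all $t_a\ge0$ and that $\chi$ is below a sufficiently small constant, since otherwise the claim is trivial.

*Step 1: truncation.* Put $b_g=8A_g\log n_g$. Replace each $V^a_{gi}$ by the centered version of $V^a_{gi}1\{|V^a_{gi}|\le b_g\}$, and call the resulting sum $S_a^\circ$. Its summands are bounded by
$$b=2\max_gb_g\le Cm^{-1/2}\log^{3/2}m,$$
so that $RbL\le C\chi\epsilon$. Let $(Z,Z^\circ)$ be jointly Gaussian with the covariance of $(S,S^\circ)$. By (F3), $E|Z_a-Z_a^\circ|^2\le Cb^2$. By (F3), Gaussian concentration and a union bound,
$$\max_a|S_a-S_a^\circ|\le CbL,\qquad\max_a|Z_a-Z_a^\circ|\le CbL,\tag{S.5}$$
each with probability at least $1-C/m$.

*Step 2: reduction.* Apply Lemma 3 to each $S_a^\circ$ with $q=L$ and $K=\lceil C_1L/\epsilon^2\rceil$, where $C_1$ is large. By Markov's inequality and a union bound,
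$$\max_a\big|\|W_a\|^2-\Psi_a(W_a)^2\big|\le\epsilon/6\qquad(W=S^\circ,Z^\circ),\tag{S.6}$$
each with probability at least $1-1/m$.

*Step 3: comparison.* Let $f(x)=\max_a\{\Psi_a(x_a)-\sqrt{t_a+\epsilon/3}\}$. Use Lemma 3(ii) with $\rho=1/m$. For each real $z$, the function $(f-z)_+$ is within $2m^{-1}\max_a\|x_a\|$ of a maximum of $d\le1+N(3m)^{2K}$ affine functions. Here $\log(2d)\le CK\log m$, and the linear parts are bounded by $2b_g$ on the truncated summands of sample $g$.

By (F1) with $q=L$ and by Gaussian concentration, $E\max_a\|S^\circ_a\|$ and $E\max_a\|Z^\circ_a\|$ are at most $C\sqrt L$. Apply Lemma 1 to each sample in turn, conditioning on the other. This gives
$$\sup_z\big|E(f(S^\circ)-z)_+-E(f(Z^\circ)-z)_+\big|\le CK\log m\sum_gb_g\log n_g+\frac{C\sqrt L}m\le\frac{C\chi\epsilon}R.$$

Put $h=\epsilon/(15R)$. Since
$$1\{f\le0\}\le1-h^{-1}\{f_+-(f-h)_+\}\le1\{f\le h\},$$
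we obtain $P\{f(S^\circ)\le0\}\le P\{f(Z^\circ)\le h\}+C\chi$.

On the events (S.5) and (S.6), the inequalities $\|S_a\|^2\le t_a$ imply $f(S^\circ)\le0$. Likewise, $f(Z^\circ)\le h$ implies $\Psi_a(Z_a^\circ)^2\le t_a+2\epsilon/3$, and hence $\|Z_a\|^2\le t_a+\epsilon$, for all $a$. As $1/m\le\chi$, the first claim follows. The argument is symmetric in $S$ and $Z$. ∎

We now return to the setting of Section 2. Write $S_a=\sum_{g,i}V^a_{gi}$, where $V^a_{gi}=(-1)^{g-1}D^a_{gi}/(n_g\tau_a)$. Define
$$\tilde e_{gi}=\varsigma_g^{-1}e_{gi}1\{|e_{gi}|\le2\sqrt{\log n_g}\},\qquad S_a^e=\sum_{g,i}\tilde e_{gi}V^a_{gi},$$
where $\varsigma_g$ is chosen so that $E\tilde e_{gi}^2=1$. Note that $0\le1-\varsigma_g\le C/n_g$.

**Lemma 5.** *Under (B1)–(B3), $\|\,|V^a_{gi}|\,\|_{\psi_1}\le Cn_g^{-1/2}$. For large $m$, with probability at least $1-C/m$,*
$$\max_a|\hat\tau_a/\tau_a-1|\le C\sqrt{L/m}\,\log^2m,\qquad \hat G(\Delta)\le C\sqrt L,$$
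$$\Big|\hat G(\Delta)-\max_a\|S_a\|\Big|+\Big|\hat G_e-\max_a\|S^e_a\|\Big|\le CLm^{-1/2}\log^2m .$$

*Proof.* Fix $a$ and $g$ and omit them from the notation. In this proof only, write $n$ for $n_g$. We may assume $L^3\le n$. Rescale so that $E|x_i|^2=E|y_i|^2=1$. By (B2), $|x_i|$ and $|y_i|$ have bounded $\psi_2$ norms, and $|D_i|\le|x_i||y_i|+1$ has bounded $\psi_1$ norm.

Outside an event of probability $C/m$ that does not depend on $a$,
$$\max_i|e_i|\le2\sqrt{\log n},\qquad\sum_ie_i^2\le2n,\qquad|\bar e|\le\sqrt{2L/n}.$$
Condition on such multipliers. By (F2), with probability at least $1-Ce^{-L}$, we have $n^{-1}\sum(|x_i|^2+|y_i|^2)\le C$, and each of
$$\bar x,\quad\bar y,\quad\bar D,\quad n^{-1}\sum e_ix_i,\quad n^{-1}\sum e_iy_i,\quad n^{-1}\sum e_iD_i$$
has norm at most $C\sqrt{L/n}$. Direct expansion gives
$$\hat\Sigma-\Sigma=\bar D-\bar x\bar y^\top,\qquad \hat D_i-D_i=-\bar D-x_i\bar y^\top-\bar xy_i^\top+2\bar x\bar y^\top.$$
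Consequently,
$$|\hat\Sigma-\Sigma-\bar D|+\Big|\frac1n\sum_i(e_i\hat D_i-\tilde e_iD_i)\Big|\le\frac{CL}n,\qquad\frac1n\sum_i|\hat D_i-D_i|^2\le\frac{CL}n.\tag{S.7}$$

Split $|D_i|$ at the level $C\log n$ of (F3). Apply Hoeffding's inequality to the squares of the bounded parts. Bound the sum of squares of the remaining parts by the square of their sum. With probability at least $1-Ce^{-L}$, this gives
$$\Big|\frac1n\sum_i|D_i|^2-E|D_1|^2\Big|\le C\sqrt{L/n}\,\log^2n+\frac{CL^2}n\le C\sqrt{L/n}\,\log^2n.\tag{S.8}$$
By (S.7), the same bound holds with $\hat D_i$ in place of $D_i$ in the average.

Undo the scaling, and use $v_{ga}/n_g\le C\tau_a^2$ from (B3). This gives the $\psi_1$ bound. After a union bound over $a$ and $g$, (S.8) gives the bound on $\hat\tau_a/\tau_a$. On the same event, $|S_a|+|S_a^e|\le C\sqrt L$, and the two numerator errors in (S.7) are at most $CL\tau_a/\sqrt m$. The remaining claims follow. ∎

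**Lemma 6.** *For $0<\epsilon\le1$, put $\Omega(\epsilon)=\sup_tP(t<M^2\le t+\epsilon)$. If every block is a single entry, then $\Omega(\epsilon)\le C\epsilon^{1/3}$. For arbitrary blocks with $w_n\ge8$,*
$$\Omega(\epsilon)\le C(1+\epsilon L)/w_n^2+1/m.$$

*Proof.* Write $w=w_n$. The variable $M$ is the supremum of countably many Gaussian variables $\langle u,Z_av\rangle$ with $|u|=|v|=1$, each of variance at most one. Thus $\operatorname{var}(M)\le1$ and $P(M\le w/2)\le4/w^2$. The event $\{t<M^2\le t+\epsilon\}$ confines $M$ to an interval of length at most $\sqrt\epsilon$. If $t\ge w^2/16$, the length is also at most $2\epsilon/w$.

For entries, $M$ is a maximum of absolute values of standard normal variables, so $w\ge\sqrt{2/\pi}$. We may assume $\epsilon\le1/10$. If $t\ge w^2/16$, (F4) bounds the probability by $8\epsilon$. Otherwise $t+\epsilon\le w^2/4$, and the probability is at most $\min(4w\sqrt\epsilon,4/w^2)\le4\epsilon^{1/3}$.

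For general blocks, thresholds $t<w^2/16$ again contribute at most $4/w^2$. Put $\sigma=w/(16\sqrt L)$. Let $M_1$ be the supremum of those $\langle u,Z_av\rangle$ whose standard deviation is below $\sigma$, and let $M_2$ be the supremum of the rest.

Since $E\|Z_a\|\le1$, Gaussian concentration within each block gives
$$P(M_1>1+2\sigma\sqrt L)\le Ne^{-2L}\le1/m.$$
Here $1+2\sigma\sqrt L\le w/4$. Thus, outside an event of probability $1/m$, the inequality $M>w/4$ implies $M=M_2$. For $t\ge w^2/16$, (F4) applied to $M_2$ gives the bound $8\epsilon/\sigma^2+1/m$. ∎

### S2. Proofs of the theorems

*Proof of Theorem 1.* Let $F$ be the distribution function of $M^2+\varrho_nU$, with $U$ independent of $M$. Put
$$\delta_n'=\{(1+w_n)Lm^{-1/2}\log^{7/2}m\}^{1/3}\le C\delta_n.$$
In each case there is a sequence $\epsilon=\epsilon_n\to0$ such that
$$k_n:=\epsilon/\delta_n'\to\infty,\qquad \kappa_n:=\sup_t\{F(t+2\epsilon)-F(t)\}\to0.\tag{S.9}$$

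* In case (a), take $\epsilon=\sqrt{\varrho_n\delta_n}$ and use $\kappa_n\le2\epsilon/\varrho_n$.
* In case (b), take $\epsilon=\sqrt{\delta_n}$ and use $\kappa_n\le\Omega(2\epsilon)$ with Lemma 6.
* In case (c), the assumption says that $\delta_n'L/w_n^2\to0$. Take $\epsilon=w_n\sqrt{\delta_n'/L}$ and use Lemma 6 again.

Set $R=k_n(1+w_n)$. Markov's inequality gives $F(R^2)\ge1-1/k_n$. With $2R$ in place of $R$, the quantity $\chi$ in Lemma 4 equals $2k_n^{-2}$. Also $RLm^{-1/2}\log^2m\le\epsilon^3k_n^{-2}$. Hence, for large $m$, the errors in Lemma 5 move a squared threshold in $[0,R^2]$ by at most $\epsilon$.

We use two independent sets of multipliers $e$ and $e'$, a device that goes back to Hoeffding (1952); see also Bücher and Kojadinovic (2019). Lemma 4 applies to $(S_a)$, to $(S_a^e)$ and to the family $(S_a^e,S_a^{e'})$ of $2N$ blocks. The Gaussian counterpart of the first two is $(Z_a)$. That of the third consists of two independent copies of $(Z_a)$.

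Write $F_0(t)=P(M^2\le t)$. Lemmas 4 and 5 give a sequence $\chi_n\to0$ such that, for all $t,t'\le R^2$,
$$F_0(t-2\epsilon)-\chi_n\le P(G^2\le t)\le F_0(t+2\epsilon)+\chi_n\qquad(G=\hat G(\Delta),\ \hat G_e),$$
$$P(\hat G_e^2\le t,\ \hat G_{e'}^2\le t')\le F_0(t+2\epsilon)F_0(t'+2\epsilon)+\chi_n.$$
These probabilities are unconditional.

Let $H(t)=P\{T(\Delta)\le t\}$ and $\hat H(t)=P_e(T_e\le t)$. Integrate the preceding inequalities over independent uniform perturbations. For $t\le R^2$, both $H(t)$ and $E\hat H(t)$ lie within $\kappa_n+\chi_n$ of $F(t)$, and
$$E\hat H(t)^2\le\{F(t)+\kappa_n\}^2+\chi_n.$$
Therefore
$$\sup_{t\le R^2}E\{\hat H(t)-F(t)\}^2\le5\kappa_n+3\chi_n\to0.\tag{S.10}$$

Fix an integer $J\ge2$, and let $t_j$ be the $j/J$-quantile of $F$ for $1\le j<J$. For large $m$, all $t_j\le R^2$. By (S.9), the jumps of $F$ are at most $\kappa_n$. Monotonicity then gives
$$\sup_t|\hat H(t)-F(t)|\le\max_j|\hat H(t_j)-F(t_j)|+J^{-1}+\kappa_n,$$
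and the same inequality holds for $H$. Using (S.10) and letting $J\to\infty$ proves (2.1). It also shows that the largest jump of $H$ tends to zero.

Choose $r_n\to0$ such that the jumps of $H$ are at most $r_n$ and $P(\sup_t|\hat H(t)-H(t)|>r_n)\le r_n$. Outside this exceptional event, $c_B(\alpha)$ lies between the quantiles of $H$ at levels $1-\alpha-r_n$ and $1-\alpha+r_n$. These are interpreted as $-\infty$ and $+\infty$, respectively, when the level is outside $(0,1)$. The coverage error is thus at most $3r_n$ for every $\alpha$, which proves (2.2). ∎

*Proof of Theorem 2.* Let $\xi$ equal $\sqrt3$ with probability $1/4$ and $-1/\sqrt3$ otherwise. Then
$$E\xi=0,\qquad \xi^2=1+\gamma\xi,\qquad E\xi^3=\gamma,\qquad\text{where }\gamma=2/\sqrt3.$$
Let the first scores be independent copies $\xi_{ij}$ of $\xi$ in sample 1, and independent copies of $\xi/m$ in sample 2. Set all other scores to zero. Conditions (B2) and (B3) hold. The second sample contributes $O(m^{-2})$ to each $\hat\Delta^a$ and $O(m^{-4})$ to each $m\hat\tau_a^2$.

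Put $\ell=\log p_n$. Given the data, each nonzero studentized bootstrap coordinate is standard normal. A union bound gives
$$c_B(\alpha)\le2\log(2p_n^2/\alpha)+1=4\ell+O(1).\tag{S.11}$$

Call column $j$ *balanced* if $\sum_i\xi_{ij}=0$. This has probability at least $1/(m+1)$, because $m/4$ is the mode of the relevant binomial law. With probability tending to one, at least $p_n/(2m+2)$ columns are balanced.

Condition on which columns are balanced. For two such columns, let $r_{jj'}=m^{-1}\sum_i\xi_{ij}\xi_{ij'}$. The variables $r_{jj'}$, $j<j'$, are pairwise independent. Indeed, by permutation symmetry, the law of $r_{jj'}$ given either of its columns does not depend on that column.

If $r_{jj'}=r$, the joint empirical law of the two columns has density $1+r\xi\xi'$ with respect to the law of two independent copies $(\xi,\xi')$. The method of types (Cover and Thomas, 2006, Theorem 11.1.4) shows that any attainable value $r$ has conditional probability at least $(m+1)^{-4}e^{-mI(r)}$, where
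$$I(r)=E(1+r\xi\xi')\log(1+r\xi\xi')=r^2/2-\gamma^2r^3/6+O(r^4).$$

The attainable values have spacing $16/(3m)$. Let $h>0$ be the largest number such that $-h$ is attainable and $mI(-h)\le2\ell-8\log m$. Then
$$h\sim2\sqrt{\ell/m}\to0,\qquad mI(-h)=2\ell-8\log m+o(1).$$
The conditional expected number of balanced pairs with $r_{jj'}=-h$ is at least a constant multiple of $m^2$. By Chebyshev's inequality, such a pair exists with probability tending to one.

For that pair, the empirical variance of the products $\xi_{ij}\xi_{ij'}$ is $1-\gamma^2h-h^2$, and the true covariance difference is zero. Hence
$$T(\Delta)\ge m\{h^2+\gamma^2h^3+O(h^4)\}+o(1)=4\ell-16\log m+\{2\gamma^2/3+o(1)\}mh^3.$$
By assumption, $mh^3\asymp\ell^{3/2}m^{-1/2}$ is of larger order than $\log m$. Comparison with (S.11) completes the proof. ∎

*Proof of Theorem 3.* Given the data, each nonzero studentized bootstrap block is centered Gaussian with expected squared Hilbert–Schmidt norm one. By Gaussian concentration, its operator norm exceeds $1+z$ with probability at most $e^{-z^2/2}$. A union bound and $\varrho_n\le1$ give the first claim. In particular, $c_B(\alpha)\le CL$ once $m\ge1/\alpha$.

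On the event of Lemma 5, $\hat\tau_a\le2\tau_a$ for all $a$ and $\hat G(\Delta)\le C\sqrt L$. The triangle inequality then gives $\hat G(0)\ge(K_3/2-C)\sqrt L$. For sufficiently large $K_3$, this implies $T(0)>c_B(\alpha)$. ∎

## References

Brailovskaya, T. and R. van Handel (2024). Universality and sharp matrix concentration inequalities. *Geometric and Functional Analysis 34*, 1734–1838.

Bücher, A. and C. Decker (2026). Simultaneous change-point inference for high-dimensional functional time series. arXiv:2609.05077.

Bücher, A. and I. Kojadinovic (2019). A note on conditional versus joint unconditional weak convergence in bootstrap consistency results. *Journal of Theoretical Probability 32*, 1145–1165.

Cai, T., W. Liu, and Y. Xia (2013). Two-sample covariance matrix testing and support recovery in high-dimensional and sparse settings. *Journal of the American Statistical Association 108*, 265–277.

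Chang, J., W. Zhou, W.-X. Zhou, and L. Wang (2017). Comparing large covariance matrices under weak conditions on the dependence structure and its application to gene clustering. *Biometrics 73*, 31–41.

Chernozhukov, V., D. Chetverikov, and K. Kato (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *The Annals of Statistics 41*, 2786–2819.

Chernozhukov, V., D. Chetverikov, and K. Kato (2015). Comparison and anti-concentration bounds for maxima of Gaussian random vectors. *Probability Theory and Related Fields 162*, 47–70.

Chernozhukov, V., D. Chetverikov, K. Kato, and Y. Koike (2026). Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474.

Cover, T. M. and J. A. Thomas (2006). *Elements of Information Theory* (2nd ed.). Wiley.

Decker, C., D. Kong, and S. Volgushev (2025). Simultaneous hypothesis testing for comparing many functional means. arXiv:2506.11889.

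de la Peña, V. H. and E. Giné (1999). *Decoupling: From Dependence to Independence*. Springer.

Fremdt, S., J. G. Steinebach, L. Horváth, and P. Kokoszka (2013). Testing the equality of covariance operators in functional samples. *Scandinavian Journal of Statistics 40*, 138–152.

Giné, E., R. Latała, and J. Zinn (2000). Exponential and moment inequalities for U-statistics. In *High Dimensional Probability II*, pp. 13–38. Birkhäuser.

Han, F., S. Xu, and W.-X. Zhou (2018). On Gaussian comparison inequality and its application to spectral analysis of large random matrices. *Bernoulli 24*, 1787–1833.

He, H. and G. Cheng (2026). The optimal rate in the high-dimensional central limit theorem for rectangles. arXiv:2612.19649.

Hoeffding, W. (1952). The large-sample power of tests based on permutations of observations. *The Annals of Mathematical Statistics 23*, 169–192.

Koike, Y. (2021). Notes on the dimension dependence in high-dimensional central limit theorems for hyperrectangles. *Japanese Journal of Statistics and Data Science 4*, 257–297.

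Lopes, M. E., N. B. Erichson, and M. W. Mahoney (2023). Bootstrapping the operator norm in high dimensions: Error estimation for covariance matrices and sketching. *Bernoulli 29*, 428–450.

Lopes, M. E. and R. Masini (2026). High-dimensional Gaussian and bootstrap approximation: Near $1/\sqrt n$ rates with general covariance. arXiv:2611.17923.

Panaretos, V. M., D. Kraus, and J. H. Maddocks (2010). Second-order comparison of Gaussian random functions and the geometry of DNA minicircles. *Journal of the American Statistical Association 105*, 670–682.

Pinelis, I. F. and A. I. Sakhanenko (1986). Remarks on inequalities for large deviation probabilities. *Theory of Probability and Its Applications 30*, 143–148.

Xue, K., L. Xue, and R. Zhang (to appear). Inference on two-sample covariance difference for large-scale functional data. *Statistica Sinica*, doi:10.5705/ss.202025.0295.
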